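# Super-Convergence of Confounder Representations under Rank Preservation: Minimax Rates and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple machine learning estimator of Sun and Zhang (2026) recovers the variance it would have with an observed confounder if the confounder is learned from an instrument at the "super-convergent" rate $o_p(n^{-1/2})$. We study whether this rate is attainable, for a binary treatment, a scalar confounder and unknown increasing bi-Lipschitz outcome equations. First, suppose that treatment is taken when the confounder exceeds an unknown increasing bi-Lipschitz function of a continuous instrument, and that overlap holds. The minimax rate for the representation is then $n^{-5/8}$, and the minimax rate for the sample average treatment effect is $n^{-3/4}$. The population effect is therefore estimable with the same asymptotic variance as if both potential outcomes of every unit were observed. We obtain matching bounds for every known level of bounded selection noise up to a fixed constant. Second, we show that uniform super-convergence is impossible when selection is smooth in the confounder. When selection is monotone in the confounder, no instrument permits a rate faster than $n^{-2/3}$, and an instrument with $n^{1/3}$ levels and unknown sharp cutoffs attains this rate.

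## 1 Introduction

An unmeasured confounder can sometimes be reconstructed. If the outcome is an invertible function of the confounder at each treatment level, an instrument may reveal how the treated and untreated outcome scales correspond. Each unit's missing potential outcome can then be imputed. The statistical question is how much this reconstruction costs.

Sun and Zhang (2026) analyze this strategy under the name *triple machine learning* (TML). Their Theorem 6 separates two regimes. A representation learned at rate $O_p(n^{-1/2})$ inflates the variance of the causal estimator. A *super-convergent* representation, learned at rate $o_p(n^{-1/2})$, does not. They regard the second regime as very hard for nonparametric learners and give no learner that reaches it. For scalar monotone outcomes, the model is the rank-invariant case of Chernozhukov and Hansen (2005). There Vuong and Xu (2017) identify the map between the potential outcomes, and Feng, Vuong and Xu (2020) estimate it at rate $n^{-1/2}$ from a binary instrument. We know of no faster nonparametric rate for this map.

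Our first contribution is a nonparametric model in which super-convergence occurs, together with its minimax rates. Units are treated when their confounder exceeds a cutoff that increases with the instrument, as in a one-factor version of the Roy (1951) model. The cutoff function and both outcome equations are unknown and bi-Lipschitz. Selection may be arbitrary within distance $\sigma$ of the cutoff. With $r=\sigma+n^{-1/2}$, the minimax rates are

$$r^{1/4}n^{-1/2}\ \text{ for the representation},\qquad r^{1/2}n^{-1/2}\ \text{ for the sample average effect}.$$

At $\sigma=0$ these are $n^{-5/8}$ and $n^{-3/4}$. A randomized experiment cannot beat $n^{-1/2}$ for either target.

Our second contribution bounds what any design can achieve, even when the design is known. Under overlap, smooth selection rules out uniform super-convergence, and monotone selection rules out any rate faster than $n^{-2/3}$. The latter rate is attained by a threshold design with $n^{1/3}$ instrument levels, which is thus more informative than its continuous counterpart.

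Parametric models whose support depends on the parameter are known to allow fast rates (Hirano and Porter 2003; Chernozhukov and Hong 2004). Sävje (2021) observes that assignment correlated with potential outcomes can improve precision. Our closest technical precedent is the estimation of the area under a support boundary, whose rate is $n^{-3/4}$ for Lipschitz boundaries (Korostelev and Tsybakov 1993; Gayraud 1997; Reiß and Selk 2017). From that work we take the device of enclosing a boundary in a thin band and counting points inside it. Here, however, the boundary is a nuisance, and its two sides are observed on two different unknown scales. The target is the alignment of these scales. This produces the exponent $5/8$ and requires a different lower bound, since moving the boundary does not change the target.

Section 2 presents the threshold model, the estimator and the minimax rates. Section 3 gives the limits for general designs, and Section 4 discusses scope. All proofs are in the Appendix. They do not rely on the theorems of Sun and Zhang.

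## 2 Super-convergence under threshold selection with unknown cutoffs

### 2.1 Identification

We observe $n$ i.i.d. copies of $(S,A,Y)$. The confounder $Z\sim\mathrm{Unif}[0,1]$ is unobserved and independent of the instrument $S$, and

$$P(A=1\mid Z=z,S=s)=\pi(z,s),\qquad Y(a)=g_a(Z),\qquad Y=Y(A).$$

We call $\mathcal D=(P_S,\pi)$ the *design* and write $p(z)=\mathbb E\,\pi(z,S)$. Fix $L\ge5$ and $\kappa\in(0,1/4]$. Unless stated otherwise, the constants $c,C,n_0$ and those implicit in $\asymp$ depend only on $L$ and $\kappa$.

**Assumption 2.1 (Rank preservation).** The functions $g_0,g_1:[0,1]\to[-L,L]$ have all difference quotients in $[1/L,L]$.

**Assumption 2.2 (Threshold selection with tolerance $\sigma$).** The instrument takes values in $[0,1]$. There is $q:[0,1]\to\mathbb R$, with all difference quotients in $[1/L,L]$, such that

1. $\pi(z,s)=1$ if $z>q(s)+\sigma$, and $\pi(z,s)=0$ if $z<q(s)-\sigma$;
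2. $q(\kappa)\le-\sigma$ and $q(1-\kappa)\ge1+\sigma$.

Part 1 holds if $A=\mathbf 1\{Z+\varepsilon>q(S)\}$ with $|\varepsilon|\le\sigma$. Part 2 says that units with $S\le\kappa$ are treated and units with $S\ge1-\kappa$ are not. When $\sigma=0$, strong overlap requires both kinds of instrument value to have positive probability.

**Definition 1 (Model classes).** Assumption 2.1 holds in each of the following classes.

- $\mathcal M(\sigma)$: Assumption 2.2 holds, and $S$ has a density on $[0,1]$ with values in $[1/L,L]$.
- $\mathcal M_K$: Assumption 2.2 holds with $\sigma=0$, and $S$ is uniform on $\{1/K,2/K,\dots,1\}$.
- $\mathcal M[\mathcal D]$: the design equals a known $\mathcal D$, whose instrument may take values in any space.

In $\mathcal M(\sigma)$, the two extreme instrument groups identify the distribution functions $F_a=g_a^{-1}$. They therefore identify the counterfactual map $T=g_1\circ g_0^{-1}$. The same is true in $\mathcal M_K$ for $K\ge1/\kappa$.

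**Remark 1 (Relation to the TML model).** These two classes satisfy Assumptions 3.1–3.4 of Sun and Zhang, with $Z_C=Z$ and $Z_S=A$. The outcome equations are injective, and $p$ is bounded away from 0 and 1. The family of laws of $A$ given $Z=z,S=s$ contains both point masses as $s$ varies, so it is complete.

### 2.2 Estimation and Inference

#### 2.2.1 Two measures of error

As in TML, a representation is $\hat Z=\hat e(A,Y)$ for a learned real-valued encoder $\hat e$. It only needs to recover an invertible transformation of $Z$, so we define

$$\ell(e,P)=\inf_\psi\|e(A,Y)-\psi(Z)\|_{L_2(P)}.$$

The infimum runs over measurable $\psi$ with $|\psi(z)-\psi(z')|\ge|z-z'|/L$. Without such a normalization, shrinking the encoder would make the loss arbitrarily small.

An oracle that knows $Z$ and the outcome regressions has zero residuals. Its doubly robust estimator of $\tau=\mathbb E[Y(1)-Y(0)]$ is therefore the sample average treatment effect

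$$\tau_n=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.$$

We study the minimax risks

$$R_n^{\rm rep}(\mathcal M)=\inf_{\hat e}\sup_{P\in\mathcal M}\{\mathbb E\,\ell(\hat e,P)^2\}^{1/2},\qquad R_n^{\rm ate}(\mathcal M)=\inf_{\hat\tau}\sup_{P\in\mathcal M}\{\mathbb E(\hat\tau-\tau_n)^2\}^{1/2}.$$

The quantity $n(R_n^{\rm ate})^2$ is a finite-sample counterpart of the variance inflation in TML.

#### 2.2.2 A three-fold encoder

The procedure uses $L$, $\kappa$ and $\sigma$. In $\mathcal M(\sigma)$, put $r=\sigma+n^{-1/2}$ and $K=\lceil r^{-1/2}\rceil$. In $\mathcal M_K$, use the given $K$. Let $h=1/K$ and $B_k=((k-1)h,kh]$ for $k=1,\dots,K$. Split the training sample into three folds of nearly equal size.

- **Fold 1 (pilot).** Let $\tilde F_1$ and $\tilde F_0$ be the empirical distribution functions of $Y$ among units with $S\le\kappa$ and $S\ge1-\kappa$, respectively.

- **Fold 2 (brackets).** With $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, put
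$$y_1(s)=\min\{Y_i:A_i=1,\ S_i\ge s+2L\sigma\},\qquad y_0(s)=\max\{Y_i:A_i=0,\ S_i\le s-2L\sigma\}.$$

- **Fold 3 (correction).** Let $D_i=\mathbf 1\{A_i=1,Y_i\le y_1(S_i)\}+\mathbf 1\{A_i=0,Y_i>y_0(S_i)\}$. Let $N_k$ count the units of this fold with $S_i\in B_k$, and put
$$\hat c_k=\frac1{N_k}\sum_{i:S_i\in B_k}\big\{\tilde F_1(y_1(S_i))-\tilde F_0(y_0(S_i))-D_i\big\}.$$

Let $k(y)$ be the first $k\in\{1,\dots,K-1\}$ with $y\le y_0(kh)$, or $K$ if there is none. Define

$$\hat T(y)=\tilde F_1^{-1}\big(\tilde F_0(y)+\hat c_{k(y)}\big),\qquad \hat Z=\hat Y(1)=AY+(1-A)\hat T(Y).\tag{1}$$

Here $\tilde F_1^{-1}(u)$ is the smallest treated pilot outcome at which $\tilde F_1\ge\min(u,1)$. We set $\hat T=0$ if a pilot sample is empty or some $N_k$ is zero.

The reflection $(S,A,Y,Z)\mapsto(1-S,1-A,-Y,1-Z)$ preserves $\mathcal M(\sigma)$. Applying (1) to the reflected data and changing sign gives an imputation $\hat Y(0)$. Train on each half of the sample, impute on the other half, and set

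$$\hat\tau=\frac1n\sum_{i=1}^n\{\hat Y_i(1)-\hat Y_i(0)\}.\tag{2}$$

Each of the two means in (2) is a TML estimator, with representation $\hat Y(a)$ and the identity as outcome regression. Its weighted residuals vanish, so no propensity estimate is needed.

#### 2.2.3 Minimax rates

**Theorem 1 (Threshold selection with a continuous instrument).** For all $n\ge n_0$ and $\sigma\in[0,1/4]$,

$$R_n^{\rm rep}(\mathcal M(\sigma))\asymp\frac{(\sigma+n^{-1/2})^{1/4}}{\sqrt n},\qquad R_n^{\rm ate}(\mathcal M(\sigma))\asymp\frac{(\sigma+n^{-1/2})^{1/2}}{\sqrt n}.$$

The estimators (1) and (2) attain these rates. For $\sigma=0$ the rates are $n^{-5/8}$ and $n^{-3/4}$.

The upper bound balances two errors. The pilot misaligns the two scales by about $n^{-1/2}$, but this error changes by only $\sqrt{h/n}$ across a block. The correction estimates the error in each block with variance $r/(nh)$, because $D_i$ indicates a band of width about $r$. The squared error is thus of order

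$$\underbrace{h/n}_{\text{change of the pilot error}}+\underbrace{r/(nh)}_{\text{counting noise}},$$

which is smallest at $h\asymp\sqrt r$. The lower bound shows that an unknown cutoff function hides a misalignment as effectively as selection noise of size $n^{-1/2}$. The proofs are in Appendices A and C.

**Corollary 1 (Oracle variance).** For every law in $\mathcal M(0)$,

$$\sqrt n(\hat\tau-\tau)\overset d\to N\big(0,\operatorname{Var}\{Y(1)-Y(0)\}\big),$$

and the sample variance of $\hat Y_i(1)-\hat Y_i(0)$ is consistent for the limiting variance. The same holds along laws in $\mathcal M(\sigma_n)$ with fixed $g_0,g_1$ and $\sigma_n\to0$.

**Remark 2 (Comparison with randomization).** Let $V_a=\operatorname{Var}Y(a)$. In a randomized experiment with treated fraction $f$, the difference in means has asymptotic variance

$$\frac{V_1}{f}+\frac{V_0}{1-f}\ \ge\ (\sqrt{V_1}+\sqrt{V_0})^2.$$

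The variance in Corollary 1 is less than $V_1+V_0$, and it is zero when the effect is constant.

## 3 Limits of super-convergence over all instruments

We now let the design be arbitrary and known. We say that it has *overlap $\eta>0$* if $\eta\le p\le1-\eta$ on $I_*=[1/4,3/4]$. In statements about such designs, $c$ may also depend on $\eta$.

### 3.1 Smooth selection

**Theorem 2 (No super-convergence under smooth selection).** Suppose that $\mathcal D$ has overlap $\eta$ and that

$$\mathbb E\big\{\sqrt{\pi(z,S)}-\sqrt{\pi(z',S)}\big\}^2\le J(z-z')^2\qquad\text{for all }z,z'\in I_*.$$

Then, for $n\ge\max(n_0,1+J)$,

$$R_n^{\rm rep}(\mathcal M[\mathcal D])\ge c\,(1+J)^{-1/4}n^{-1/2},\qquad R_n^{\rm ate}(\mathcal M[\mathcal D])\ge c\,(1+J)^{-1/2}n^{-1/2}.$$

A randomized experiment has $J=0$. The logistic selection rule in the binary-treatment simulations of Sun and Zhang has $J<\infty$. In such designs, no encoder super-converges uniformly over the outcome equations. Nor can any estimator, whether or not it uses an encoder, match the oracle to order $o(n^{-1/2})$ uniformly.

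### 3.2 Monotone selection and the best instrument

**Theorem 3 (The ceiling $n^{-2/3}$).** Let $n\ge n_0$.

1. If $\mathcal D$ has overlap $\eta$ and $\pi(\cdot,s)$ is monotone for every $s$, then $R_n^{\rm rep}(\mathcal M[\mathcal D])\ge c\,n^{-2/3}$.
2. If $1/\kappa\le K\le n^{1/3}$, then $R_n^{\rm rep}(\mathcal M_K)\asymp(nK)^{-1/2}$, and the encoder (1) attains this rate.

In particular, $K=\lfloor n^{1/3}\rfloor$ attains the rate in part 1 without knowledge of the cutoffs.

**Remark 3 (Why fewer levels help).** With $K$ levels, about $n/K$ units share each cutoff, which aligns the two scales there to within $K/n$. The pilot bridges the gaps between cutoffs with error $(nK)^{-1/2}$. With a continuous instrument, no two units share a cutoff. The gain requires coarsening the assignment itself, and cannot be obtained by rounding a recorded instrument.

The lower bounds in Theorems 2 and 3 are proved in Appendix B.

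## 4 Discussion

Under rank preservation, the attainability of super-convergence depends on the selection mechanism. Smooth selection excludes it. Sharp selection at many cutoffs delivers it, through a procedure that uses only sorting and counting. Between these cases, the cost $n(R_n^{\rm ate})^2$ is of order $\sigma+n^{-1/2}$.

The results concern a binary treatment and a scalar confounder, and they use exact rank preservation. The upper bounds also need a known bound on the selection noise, and instrument values at which everyone or no one is treated. We have not established adaptation to $\sigma$, rates in the presence of always-takers, or the rate for $\tau_n$ in $\mathcal M_K$.

# Technical Appendix

Throughout, $n\ge n_0$ and $\operatorname{clip}(x)=\min\{1,\max(0,x)\}$.

## A Proof of the upper bounds in Theorems 1 and 3, and of Corollary 1

Steps 1–4 treat $\mathcal M(\sigma)$ and $\mathcal M_K$ together. In $\mathcal M_K$, put $r=K/n$. In both classes,

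$$r\le Ch^2,\qquad nh^3\ge c,$$

and every fold has at least $n/7$ units. Write $\lambda=(\log n)/n$ and $\epsilon=\sqrt{h/n}$.

**Step 1. The brackets.** Let $z^+(s)=F_1(y_1(s))$, $z^-(s)=F_0(y_0(s))$ and $\bar q=\operatorname{clip}(q)$. Here $F_1(+\infty)=1$ and $F_0(-\infty)=0$. Both $z^+$ and $z^-$ are nondecreasing.

A treated unit with $S_i\ge s+2L\sigma$ has $Z_i\ge q(S_i)-\sigma\ge q(s)+\sigma$. The untreated case is symmetric, so

$$z^+(s)\ge\min\{1,q(s)+\sigma\},\qquad z^-(s)\le\max\{0,q(s)-\sigma\}.$$

In particular, $z^-\le\bar q\le z^+$. Almost surely, every treated unit of Fold 3 has $Z_i>z^-(S_i)$, and every untreated one has $Z_i\le z^+(S_i)$. With $z_i^\pm=z^\pm(S_i)$, it follows that

$$D_i=\mathbf 1\{z_i^-<Z_i\le z_i^+\}.\tag{3}$$

We next bound $P(z^+(s)-\bar q(s)>t)$ for $s$ in the support of $S$. This probability is zero unless $\bar q(s)+t<1$, so assume that inequality.

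In $\mathcal M(\sigma)$, take $t\ge4(2L^2+1)\sigma$ and consider the rectangle

$$\big[s+2L\sigma,\ s+2L\sigma+t/(4L)\big]\times\big(\bar q(s)+t/2,\ \bar q(s)+t\big].$$

It lies in $[0,1]^2$, because $q(1)\ge1$ implies $1-s\ge t/L$. Any unit with $(S,Z)$ in the rectangle is treated, because $q(S)+\sigma\le\bar q(s)+t/2$. The rectangle has probability at least $t^2/(8L^2)$. One such unit in Fold 2 forces $z^+(s)\le\bar q(s)+t$, so the tail probability is at most $e^{-cnt^2}$.

In $\mathcal M_K$, the set $\{s\}\times(\bar q(s),\bar q(s)+t]$ gives the bound $e^{-cnt/K}$ in the same way.

The same bounds hold for $\bar q-z^-$. Integrating the tails gives

$$\mathbb E\{z^+(s)-z^-(s)\}\le Cr.\tag{4}$$

Moreover, with probability at least $1-n^{-4}$,

$$\sup_s\{z^+(s)-z^-(s)\}\le\rho,\qquad \rho=\begin{cases}C(\sigma+\sqrt\lambda)&\text{in }\mathcal M(\sigma),\\ CK\lambda&\text{in }\mathcal M_K,\end{cases}\tag{5}$$

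where the supremum is over the support of $S$. In the first case, use a union bound over the grid $\{j/n\}$, the monotonicity of $z^\pm$ and the Lipschitz property of $\bar q$. In the second, use a union bound over the levels. In both cases $\rho\le Ch$ and $\rho\le Ch^2\log n$.

**Step 2. Error decomposition.** Let $\mathcal F$ be generated by Fold 2 and the instruments of Folds 1 and 3. Given $\mathcal F$, the confounders in Folds 1 and 3 are independent and uniform.

Let $\mathcal E\in\mathcal F$ be the event that (5) holds, both pilot samples have at least $cn$ units, and $N_k\ge cnh$ for all $k$. Binomial tail bounds give $P(\mathcal E^c)\le Cn^{-4}$.

Put $\zeta_0=0$, $\zeta_K=1$, and $\zeta_k=z^-(kh)$ for $0<k<K$. The intervals $I_k=(\zeta_{k-1},\zeta_k]$ partition $(0,1]$, and $k(g_0(z))=k$ for $z\in I_k$. On $\mathcal E$, we have $|\zeta_k-\bar q(kh)|\le\rho$ for $0\le k\le K$. Hence

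$$|I_k|\le Ch,\qquad |z_i^\pm-z|\le Ch\quad\text{whenever }z\in I_k\text{ and }S_i\in B_k.\tag{6}$$

Let $U_a=\tilde F_a\circ g_a$, which is a uniform empirical distribution function, and let $\Delta_a(z)=U_a(z)-z$. Let $\xi_i=D_i-(z_i^+-z_i^-)$. Write $\operatorname{avg}_k$ for an average over the units of Fold 3 with $S_i\in B_k$, and put $\bar\xi_k=\operatorname{avg}_k\xi_i$. For $z\in I_k$, the remaining misalignment is

$$W(z):=U_0(z)+\hat c_k-U_1(z)=W_1(z)-W_0(z)-\bar\xi_k,$$

where

$$W_1(z)=\operatorname{avg}_k\Delta_1(z_i^+)-\Delta_1(z),\qquad W_0(z)=\operatorname{avg}_k\Delta_0(z_i^-)-\Delta_0(z).$$

**Step 3. Second moments.** We show that, for every deterministic $w$ with $|w|\le L$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^1W^2\Big]\le\frac{Ch}n,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\int_0^1wW\Big)^2\Big]\le\frac{Ch^2}n.\tag{7}$$

Condition on $\mathcal F$ and work on $\mathcal E$. The term $W_1(z)$ is the centered empirical mean, over the treated pilot sample, of

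$$f_z(u)=\operatorname{avg}_k\mathbf 1\{u\le z_i^+\}-\mathbf 1\{u\le z\}.$$

By (6), $|f_z(u)|\le\mathbf 1\{|u-z|\le Ch\}$. Thus $W_1(z)$ has variance at most $Ch/n$. Likewise, $\int wW_1$ is the centered empirical mean of $u\mapsto\int w(z)f_z(u)\,dz$. This function is bounded by $Ch$, so the variance is at most $Ch^2/n$. The term $W_0$ is handled identically.

By (3), the $\bar\xi_k$ are conditionally independent and centered. Their conditional variances satisfy $v_k\le N_k^{-1}\operatorname{avg}_k(z_i^+-z_i^-)$. Folds 2 and 3 are independent, so (4) gives

$$\mathbb E[\mathbf 1_{\mathcal E}v_k]\le\mathbb E[\mathbf 1\{N_k\ge cnh\}v_k]\le\frac{Cr}{nh}\le\frac{Ch}n.$$

By (6), these terms contribute at most $Ch\sum_kv_k$ and $Ch^2\sum_kv_k$ to the two conditional second moments. There are $1/h$ blocks, which proves (7).

**Step 4. Inversion.** There is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-Cn^{-4}$ on which

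$$|\Delta_a(z)-\Delta_a(z')|\le C\big(\sqrt{\lambda|z-z'|}+\lambda\big)\quad\text{for all }a,z,z',\tag{8}$$

and

$$\max_k|\bar\xi_k|\le C\sqrt{\frac{\rho\log n}{nh}}+\frac{C\log n}{nh}\le C\epsilon\log n.$$

Both follow from Bernstein's inequality given $\mathcal F$ and a union bound. For (8), first take endpoints in $\{j/n\}$ and then use the monotonicity of $U_a$. With (6), these bounds give $\sup|W|\le C\epsilon\log n$ on $\mathcal E'$.

Define $d(z)$ by $\hat T(g_0(z))=g_1(z+d(z))$. Put $\bar W=\operatorname{clip}(U_1+W)-U_1$, so that $|\bar W|\le|W|$. The definition of the empirical quantile gives

$$|U_1(z+d(z))-U_1(z)-\bar W(z)|\le C/n.$$

By (8), on $\mathcal E'$,

$$|d-\bar W|\le C\big(\sqrt{\lambda|d|}+\lambda\big),\qquad\text{and hence}\qquad|d|\le C(|W|+\lambda).\tag{9}$$

Off $\mathcal E'$ we use $|\hat T-T|\le2L$. Then (7) and (9) yield

$$\mathbb E\int_0^1\{\hat T(g_0(z))-g_1(z)\}^2dz\le Ch/n.\tag{10}$$

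Taking $\psi=g_1$ in the loss gives $\mathbb E\,\ell(\hat e,P)^2\le Ch/n$. This is the upper bound for the representation in Theorems 1 and 3.

**Step 5. The mean imputation error.** From now on we work in $\mathcal M(\sigma)$, where $h^2\asymp r$. Given the training sample, the mean of $\hat Y(1)-Y(1)$ for a new unit is

$$\beta=\int_0^1(1-p(z))\{\hat T(g_0(z))-g_1(z)\}\,dz.$$

On $\mathcal E'$, Fubini's theorem gives $\beta=\int_0^1g_1'(x)\Phi(x)\,dx$, where

$$\Phi(x)=\int_0^1(1-p(z))\big[\mathbf 1\{z+d(z)>x\}-\mathbf 1\{z>x\}\big]dz.$$

Choose $b=C\epsilon\log n$ to bound both $\sup|W|$ and $\sup|d|$, and put $\gamma=\sqrt{b\lambda}$. Only points with $|z-x|\le b$ contribute to $\Phi(x)$, so $|\Phi|\le2b$.

Call $x$ *regular* if it is farther than $3b$ from every $\zeta_k$. Let $x$ be regular and $|z-x|\le b$. Then $z\in[2b,1-2b]$. Since $\Delta_1(0)=\Delta_1(1)=0$, (8) gives $U_1(z)\in[b,1-b]$, so $\bar W(z)=W(z)$. Also, $z$ and $x$ lie in the same $I_k$. By (8) and (9),

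$$|d(z)-W(x)|\le C\gamma.$$

Replacing $d(z)$ by $W(x)$ therefore changes the integrand of $\Phi(x)$ on a set of length at most $C\gamma$. Thus

$$\Phi(x)=\int_{x-W(x)}^x(1-p(z))\,dz+O(\gamma).$$

We have $P(q(S)<z-\sigma)\le p(z)\le P(q(S)\le z+\sigma)$, and $q(S)$ has density at most $L^2$. Hence $|p(z)-p(x)|\le L^2(2\sigma+|z-x|)$. For regular $x$, this gives

$$\Phi(x)=(1-p(x))W(x)+O\big((\sigma+b)|W(x)|+\gamma\big).$$

The nonregular points have measure at most $Cb/h$. With $w=g_1'(1-p)$, we obtain

$$\Big|\beta-\int wW\Big|\le C\big\{(\sigma+b)\|W\|_2+\gamma+b^2/h\big\}.$$

Since $r\ge n^{-1/2}$, we have $b/r\le Cn^{-1/8}\log n$. Consequently

$$\sigma+b\le Cr,\qquad\gamma^2\le Cr/n,\qquad b^2/h\le C(\log n)^2/n\le C\sqrt{r/n}.$$

Combining these bounds with (7), and using $|\beta|\le2L$ off $\mathcal E'$, gives $\mathbb E\beta^2\le Cr/n$.

**Step 6. Cross-fitting.** Given one half of the sample, the errors $\hat Y_i(1)-Y_i(1)$ in the other half are i.i.d. with mean $\beta$. By (10), their average has mean square at most $C(r/n+h/n^2)\le Cr/n$. The same holds for the other half and, by reflection, for $\hat Y(0)$. Hence $\mathbb E(\hat\tau-\tau_n)^2\le Cr/n$.

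When $r\to0$, this gives $\sqrt n(\hat\tau-\tau_n)\to0$ in probability, and the central limit theorem for $\tau_n$ yields the limit in Corollary 1. By (10), the empirical mean squared imputation error also tends to zero, so the variance estimator is consistent. ∎

## B Proof of the lower bounds in Theorems 2 and 3

We use the methods of Assouad and Le Cam (Tsybakov 2009, Chapter 2). Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $H$, and $H^2$ is subadditive over products.

**Step 1. Alternatives.** Divide $I_*$ into $m$ open intervals $I_1,\dots,I_m$ of length $h=1/(2m)$. The symbols $h$, $I_k$ and $v_k$ are redefined for Appendices B and C.

Let $u(x)=16x^2(1-x)^2\mathbf 1\{0\le x\le1\}$. For $0<\delta\le h/8$, put $v_k(y)=\delta\,u((y-\inf I_k)/h)$. Then $0\le v_k\le\delta$ and $|v_k'|\le4\delta/h$. For $\omega\in\{0,1\}^m$, define

$$G_\omega(y)=y+\sum_k\omega_kv_k(y),\qquad g_0(z)=z,\qquad g_1=G_\omega^{-1}.$$

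Each $G_\omega$ maps every $I_k$ onto itself and has derivative in $[1/2,3/2]$. Thus Assumption 2.1 holds.

**Lemma 1 (Reduction to testing).** Draw the design from a prior, possibly degenerate, on designs with overlap $\eta$. Let $Q_\omega$ be the resulting law of the sample. Suppose that, for at least half of the indices $k$, we have $H^2(Q_\omega,Q_{\omega'})\le1/4$ whenever $\omega$ and $\omega'$ differ only at $k$. Then every class containing these models has $R_n^{\rm rep}\ge c\sqrt\eta\,\delta$. If $m=1$, it also has $R_n^{\rm ate}\ge c\delta$.

*Proof.* With norms in $L_2(I_*)$, put

$$\ell_\omega(e)=\inf_\psi\big\{\|e(0,\cdot)-\psi\|+\|e(1,\cdot)-\psi\circ G_\omega\|\big\}.$$

Overlap and a change of variables give $\ell(e,P)\ge c\sqrt\eta\,\ell_\omega(e)$ for every model with index $\omega$. For admissible $\psi$ and $\tilde\psi$,

$$\frac{\|G_\omega-G_{\omega'}\|}{L}\le\|\psi\circ G_\omega-\psi\circ G_{\omega'}\|\le\|\psi\circ G_\omega-\tilde\psi\circ G_{\omega'}\|+\sqrt2\,\|\tilde\psi-\psi\|.$$

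Inserting $e(1,\cdot)$ and $e(0,\cdot)$ on the right gives

$$\|G_\omega-G_{\omega'}\|\le\sqrt2L\{\ell_\omega(e)+\ell_{\omega'}(e)\}.$$

Let $\hat\omega$ minimize $\omega'\mapsto\ell_{\omega'}(\hat e)$. Then

$$\ell_\omega(\hat e)^2\ge c\,\delta^2h\sum_k\mathbf 1\{\hat\omega_k\ne\omega_k\}.$$

For uniform $\omega$, each index covered by the hypothesis is misclassified with probability at least $1/4$. This proves the first claim.

Now let $m=1$. For $\omega=0$, all individual effects are zero. For $\omega=1$, they lie in $[-\delta,0]$ and have mean $-\int v_1=-4\delta/15$. The two-point bound gives $\max_\omega\mathbb E(\hat\tau-\tau)^2\ge c\delta^2$. Since $\mathbb E(\tau_n-\tau)^2\le\delta^2/n$, the second claim follows. ∎

**Step 2. Hellinger distance for a known design.** A change in $\omega_k$ affects only the treated subdensity $\pi(G_\omega(y),s)G_\omega'(y)$, and only for $y\in I_k$. Since $2(\sqrt{1+v_k'}-1)^2\le(v_k')^2$,

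$$H^2(Q_\omega,Q_{\omega'})\le n\Big[\frac{16\delta^2}h+2\int_{I_k}\mathbb E\big\{\sqrt{\pi(y+v_k(y),S)}-\sqrt{\pi(y,S)}\big\}^2dy\Big].\tag{11}$$

In each choice of $\delta$ below, a small enough constant $c$ ensures both $\delta\le h/8$ and $H^2\le1/4$, so Lemma 1 applies.

**Step 3. Theorem 2.** The right side of (11) is at most $n\delta^2(16/h+2Jh)$. For the representation, take $m=\lceil\sqrt{1+J}\rceil$ and $\delta=c\sqrt{h/n}$. For the average effect, take $m=1$ and $\delta=c\{n(1+J)\}^{-1/2}$.

**Step 4. Theorem 3.** Let $o_k(s)$ be the oscillation of $\pi(\cdot,s)$ on $I_k$. Monotonicity gives $\sum_ko_k(s)\le1$, so at least half of the indices satisfy $\mathbb E\,o_k(S)\le4h$.

For $y\in I_k$, the point $y+v_k(y)$ lies in $I_k\cap[y,y+\delta]$. Monotonicity therefore also gives

$$\int_{I_k}|\pi(y+v_k(y),s)-\pi(y,s)|\,dy\le\delta\,o_k(s).$$

Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the bound (11) is at most $n(16\delta^2/h+8\delta h)$ for these indices. Taking $m=\lceil n^{1/3}\rceil$ and $\delta=cn^{-2/3}$ proves part 1.

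For part 2, use the cutoff function

$$q_0(s)=4s-3/2$$

and take $m=2K$. This design has overlap $\kappa/2$. At least half of the intervals contain none of the $K$ cutoffs, and for them the integral in (11) vanishes. Take $\delta=c\sqrt{h/n}$. ∎

## C Proof of the lower bounds in Theorem 1

Let $S$ be uniform on $[0,1]$. All designs below have overlap $1/4$.

**Step 1. The case $\sigma\ge n^{-1/2}$.** Put $\sqrt{\pi(z,s)}=f(z-q_0(s))$ with $f(x)=\operatorname{clip}(1/2+x/(2\sigma))$. This design satisfies Assumption 2.2. The inequality

$$\int\{f(x+t)-f(x)\}^2dx\le t^2\int(f')^2$$

shows that Theorem 2 applies with $J=1/(8\sigma)$. Both lower bounds follow.

**Step 2. A random cutoff function.** Now let $\sigma<n^{-1/2}$. Put $M=\lceil\sqrt n\rceil$ and define cells $C_j=((j-1)/M,j/M]$. Draw $\theta_0,\dots,\theta_M$ independently from $\mathrm{Unif}[0,1]$. For $s=(j-1+t)/M\in C_j$, set

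$$q_\theta(s)=q_0(s)+\frac{(1-t)\theta_{j-1}+t\theta_j}M,\qquad A=\mathbf 1\{Z>q_\theta(S)\}.$$

The slopes of $q_\theta$ lie in $[3,5]$, and every such design is allowed in $\mathcal M(\sigma)$.

Use the alternatives of Appendix B, with $h\ge1/M$. We will prove that, whenever $\omega$ and $\omega'$ differ in one coordinate,

$$H^2(Q_\omega,Q_{\omega'})\le Cn\delta^2\big(h^{-1}+Mh\big).\tag{12}$$

The likelihood will be the area of a polygon, and the following lemma controls its derivative.

**Lemma 2 (Slicing a polygon).** Write $x_t(\vartheta)=(1-t)\vartheta_1+t\vartheta_2$, and fix $t\in[0,1]$ and $\alpha>0$. Let $\mathcal P\subset[0,1]^2$ be a convex polygon, each side of which lies on a level line of some $x_{t'}$ with $|t'-t|\ge\alpha$. Put $\Gamma(x)=\operatorname{area}\{\vartheta\in\mathcal P:x_t(\vartheta)<x\}$. Then

$$\int_{\{\Gamma>0\}}\frac{\Gamma'(x)^2}{\Gamma(x)}\,dx\le8\alpha^{-1/2}.$$

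*Proof.* We may assume that $\mathcal P$ has positive area. The coordinates $x=x_t(\vartheta)\in[0,1]$ and $y=\vartheta_2-\vartheta_1\in[-1,1]$ preserve area. In them, $x_{t'}=x+(t'-t)y$, so every side has slope at most $1/\alpha$ in absolute value.

Let $[x_*,x^*]$ be the projection of $\mathcal P$ on the $x$-axis. On this interval, $\Gamma'(x)$ is the length of the vertical chord at $x$. This length is concave in $x$ and vanishes at $x_*$. Hence

$$\Gamma'(x)\le2\min\Big\{1,\frac{x-x_*}\alpha\Big\}\le2\sqrt{\frac{x-x_*}\alpha},\qquad\Gamma(x)\ge\frac{(x-x_*)\Gamma'(x)}2.$$

It follows that $(\Gamma')^2/\Gamma\le4\{\alpha(x-x_*)\}^{-1/2}$. Integration gives the claim. ∎

**Step 3. Splitting into independent groups.** Let $\omega_k=0$, $G=G_\omega$ and $v=v_k$. We change $G$ to $G+v$ in three stages. Stage $l$ changes the outcome equation only for treated units in the cells $C_j$ with $j\equiv l\pmod3$. Call these cells *active*. The intermediate laws need not belong to the model. By the triangle inequality for $H$, it suffices to prove (12) for one stage.

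Condition on all instruments, and reveal each $\theta_i$ that is not attached to an endpoint of an active cell. These variables have the same law before and after the stage. Thus $H^2$ is at most the expected conditional squared Hellinger distance.

For active $j$, let *group $j$* consist of the units in $C_{j-1}\cup C_j\cup C_{j+1}$, omitting cells that do not exist. Its law involves only the unrevealed pair $\vartheta=(\theta_{j-1},\theta_j)$. The groups are therefore conditionally independent. Units outside them are conditionally independent of the groups and have an unchanged law. Hence

$$H^2\le\sum_j\mathbb EH_j^2,$$

where $H_j$ is the conditional distance for group $j$.

**Step 4. The score of one group.** Interpolate by $G_\nu=G+\nu v$ for $\nu\in[0,1]$. Let $\mathcal T$ be the set of treated units in $C_j$. For the other units of the group, observing $Y_i$ is equivalent to observing $Z_i$, through a map that does not depend on $\nu$.

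Let $\Lambda(a,z)$ be the area of the set of $\vartheta\in[0,1]^2$ for which the group's confounders $z$ produce the treatments $a$. The density of the group's data is

$$f_\nu=\Lambda(a,z)\prod_{i\in\mathcal T}G_\nu'(y_i),\qquad\text{with }z_i=G_\nu(y_i)\text{ for }i\in\mathcal T.$$

The function $\Lambda$ is Lipschitz in $(z_i)_{i\in\mathcal T}$. So $f_\nu$ is Lipschitz in $\nu$, and the chain rule applies almost everywhere. Apply Cauchy–Schwarz to the derivative of $\sqrt{f_\nu+\varepsilon}$ and let $\varepsilon\downarrow0$. Since $\partial_\nu f_\nu=0$ almost everywhere on $\{f_\nu=0\}$, this gives

$$\mathbb EH_j^2\le\frac14\int_0^1\mathbb E_\nu(\Sigma_1+\Sigma_2)^2\,d\nu,\tag{13}$$

where

$$\Sigma_1=\sum_{i\in\mathcal T}\tilde v'(Z_i),\qquad\Sigma_2=\sum_{i\in\mathcal T}\tilde v(Z_i)\frac{\partial_i\Lambda}{\Lambda}(A,Z),\qquad\tilde v=v\circ G_\nu^{-1}.$$

Here $\partial_i$ denotes differentiation in $z_i$, and $\mathbb E_\nu$ also averages over the conditioning variables. We extend $\tilde v$ by zero to $\mathbb R$. It vanishes outside $I_k$ and satisfies $|\tilde v|\le\delta$ and $|\tilde v'|\le8\delta/h$.

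Every possible cutoff of the group lies in the window

$$\mathcal V_j=\big[q_0((j-2)/M),\ q_0((j+1)/M)+1/M\big],$$

which has length $13/M$. Let $\chi_j$ indicate that $\mathcal V_j$ meets $I_k$. Then $\sum_j\chi_j\le CMh$. If $\chi_j=1$, then $\mathcal V_j\subset[0,1]$.

**Step 5. Bound for $\Sigma_1$.** Given $\theta$ and the instruments, $\Sigma_1$ is a sum of independent terms $\mathbf 1\{Z_i>q_\theta(S_i)\}\tilde v'(Z_i)$ over the units in $C_j$. Each term has mean $-\tilde v(q_\theta(S_i))$, which is at most $\delta\chi_j$ in absolute value. Each has second moment at most $64\delta^2/h$. The number of terms is $\mathrm{Bin}(n,1/M)$, so

$$\mathbb E_\nu\Sigma_1^2\le C\big(M^2\delta^2\chi_j+M\delta^2/h\big).\tag{14}$$

**Step 6. Bound for $\Sigma_2$.** A unit with $Z_i\notin\mathcal V_j$ has its treatment determined regardless of $\vartheta$, and it has $\partial_i\Lambda=0$. Thus $\Sigma_2=0$ if $\chi_j=0$.

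Suppose $\chi_j=1$. Let $\mathcal N$ be the set of units in the group with $Z_i\in\mathcal V_j$. Its size $N$ is binomial with mean at most $39$. Condition on the instruments, the revealed $\theta_i$, the set $\mathcal N$ and the confounders outside $\mathcal N$. Denote this conditional expectation by $\mathbb E'$. The confounders in $\mathcal N$ are then independent and uniform on $\mathcal V_j$.

Fix $i\in\mathcal N$ with $S_i\in C_j$. Since $P(A=a\mid Z)=\Lambda(a,Z)$,

$$\mathbb E'\Big[A_i\Big(\frac{\partial_i\Lambda}\Lambda\Big)^2\Big]=\sum_{a:a_i=1}\mathbb E'\,\frac{\{\partial_i\Lambda(a,Z)\}^2}{\Lambda(a,Z)}.\tag{15}$$

The ratio is read as zero where $\Lambda=0$, and at most $2^N$ vectors $a$ contribute.

Write $S_i=(j-1+t_i)/M$. Let $\alpha_i$ be the distance from $t_i$ to the set consisting of $0$, $1$ and the positions $t_{i'}$ of the other units of $\mathcal N$ in $C_j$. Fix $a$ and all confounders except $z_i$. Each other unit of $\mathcal N$ in $C_j$ imposes a bound on $x_{t_{i'}}(\vartheta)$. Units in the neighboring cells impose bounds on $x_0(\vartheta)$ or $x_1(\vartheta)$, as do the sides of the square.

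These constraints define a polygon as in Lemma 2, with $t=t_i$ and $\alpha=\alpha_i$, and

$$\Lambda=\Gamma\big(M\{z_i-q_0(S_i)\}\big).$$

Integrating over $z_i$, whose density is $M/13$, bounds (15) by $2^NM^2\alpha_i^{-1/2}$.

Given only $\mathcal N$ and the cells of its members, the positions $t_i$ are independent and uniform. Since $\int_0^1|t-t'|^{-1/2}dt\le3$, the conditional mean of $\alpha_i^{-1/2}$ is at most $3(N+1)$. The sum $\Sigma_2$ has at most $N$ nonzero terms, so Cauchy–Schwarz gives

$$\mathbb E_\nu\Sigma_2^2\le3M^2\delta^2\chi_j\,\mathbb E\big[N^2(N+1)2^N\big]\le CM^2\delta^2\chi_j.\tag{16}$$

**Step 7. Conclusion.** Insert (14) and (16) into (13) and sum over at most $M$ groups. The result is at most $C(M^3h\delta^2+M^2\delta^2/h)$, which proves (12).

Lemma 1 with $m=\lceil n^{1/4}\rceil$ and $\delta=cn^{-5/8}$ now gives $R_n^{\rm rep}\ge cn^{-5/8}$. With $m=1$ and $\delta=cn^{-3/4}$, it gives $R_n^{\rm ate}\ge cn^{-3/4}$. Since $\sigma+n^{-1/2}\le2n^{-1/2}$ in this case, Theorem 1 follows. ∎
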